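# Capital Is Not Enough: The Reward Needed When Rollup Validators Choose Their Own Deposits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the announcement game of an optimistic rollup, large compulsory validator deposits make the system loss arbitrarily small. We ask whether this survives when validators with wealths $V_1\ge\dots\ge V_n$ choose their own deposits. We assume that holding a deposit is free, and that the challengers' bounty is large enough relative to the validator reward $T$ and the verification cost $C$. Let $N=MV_1/V_2$, where $M$ counts the validators who are almost tied for richest, up to roughly the logarithm of the value at risk. If $T\ge28CN$, then for a given value at risk every equilibrium has attack probability of order $1/V_2$ as $V_2$ grows. If $T\le CN/50$ and the value at risk is at least a fixed multiple of the aggregator's deposit and reward, the worst attack probability stays bounded away from zero however large the wealths become. We determine it up to a constant factor. For equal wealths, under the same restriction, we find the exact critical reward in the limit of many validators.

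**Keywords:** Optimistic Rollup · Announcement Game · Sybil Attack · Equilibrium

## 1 Introduction

Many public announcements take effect unless somebody objects in time. An optimistic rollup accepts blocks in this way, and its game has two roles.

- **Aggregator:** proposes a block, which may be fraudulent, and forfeits a deposit if the fraud is exposed.
- **Validator:** places a deposit on the block, and either pays to verify it or free-rides. A free-rider is penalized when somebody else exposes a fraud.

Liu and Zeng [1] study this game mainly in the *KYC scenario*, where every validator must post the same deposit $V$. The attack probability is then $O(1/V)$, so enough capital makes the loss as small as desired. They also introduce the *non-KYC scenario*, in which free creation of accounts lets each validator choose his deposit.

That choice changes the role of capital. A validator who plans to skip verification can deposit little and risk little. The penalty deters him only if the validator reward tempts him to deposit a lot. We therefore ask: **how large must the reward be before more capital buys more security?**

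The answer depends on how wealth is distributed at the top, and there are two ways to fail.

- A *dominant validator* can keep all others from verifying. Nobody then exposes him when he free-rides, so his deposit is never at risk.
- A *crowd* of almost equally rich validators can duplicate each other's work until the reward no longer covers its cost. Only bounties can pay the difference, so attacks must keep occurring.

We show that, up to constant factors, there is no third way. Under the condition on the bounty in Assumption 1, our contributions are:

1. A reward that suffices in **every** equilibrium, for every number of validators and every wealth profile. With this reward, the second-largest wealth governs the attack probability.
2. A matching necessary reward, and the order of the worst loss below it, when the value at risk and the wealths are large (Theorem 4).
3. For equal wealths and a large value at risk, upper and lower bounds on the critical reward whose ratio is $(1-1/n)^{-2}$ (Theorem 5).

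## 2 Related Works

Luu et al. [2] identified the verifier's dilemma. Li [3] and Landis [4] study its rollup form. Mamageishvili and Felten [5] compute the symmetric equilibrium for many validators with fixed deposits and show that duplication raises the attack probability. They name weighted staking through multiple identities as future work.

Our model comes from Liu and Zeng [1]. Their non-KYC result concerns a symmetric equilibrium of two equally wealthy validators, and it is expressed through a free-riding deposit that is left undetermined. They find a smaller loss than in a KYC game whose compulsory deposit equals that free-riding deposit. Our benchmark is instead the capital available, and we treat all equilibria with unequal wealths.

Anchuri et al. [6] study operators who execute once and then register many identities at a given marginal cost. In our game the marginal cost of a deposit is its expected penalty, which falls only on free-riders and is determined together with the attack probability. Bahrani, Neuder and Weinberg [7] obtain a logarithmic cost for procuring proofs and quantify the benefit of slashing. Their designer chooses the payment rule and the equilibrium, and the stakes are given. Proof of Diligence [8] changes the protocol so that verification itself can be rewarded.

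Proportional rewards form a Tullock contest [9], and Fu, Jiao and Lu [10] study such contests with costly random entry. We borrow two ideas from this theory: a contestant's profit is governed by his squared share, and many contestants can be active only if they are nearly identical. See Arnosti and Weinberg [11] for the setting of Bitcoin mining.

## 3 Model

### 3.1 Parameters

| Notation | Definition |
|---|---|
| $B\ge0$, $Z>B$ | Aggregator's payoff from an honest block and from an undetected attack |
| $S$, $\delta S$ | Aggregator's deposit, and the bounty paid out of it |
| $T>0$, $C>0$ | Total validator reward, and cost of verification |
| $f_p\in(0,1]$ | Fraction of a free-rider's deposit lost when a fraud is exposed |
| $V_1\ge\dots\ge V_n>0$ | Wealths of the $n\ge2$ validators |

As in [1], the value at risk $Z$ is public, so we analyze the game for each $Z$. Put
$$A=\frac{B+S}{Z+S},\qquad \Lambda=\ln\frac1A,\qquad \kappa=(1-\sqrt A)f_p .$$

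**Assumption 1.** Throughout the paper, $\delta S\ge 2T+C(1+\Lambda)$.

**Definition 1.** The *crowd size* $M$ is the largest positive integer $m\le\min\{n,\lceil\Lambda\rceil\}$ with $V_m\ge(1-1/m)V_1$. We set $N=MV_1/V_2$.

Since $V_1\le2V_2$ whenever $M\ge2$, the number $N$ is within a factor of two of $M+V_1/V_2$.

### 3.2 Payoffs

All players move simultaneously and independently. The aggregator attacks with probability $\beta$. Validator $i$ verifies with probability $\alpha_i=1-q_i$, and is *active* if $\alpha_i>0$.

A verifier is never penalized, so, following [1], he deposits all of $V_i$. A free-rider chooses any deposit $x\in[0,V_i]$, possibly at random. Holding a deposit is free. As in the multi-validator game of [1], a challenge requires verification.

An attack is exposed if somebody verifies. The aggregator then loses $S$, and the verifiers share $\delta S$ in proportion to their deposits, since each account is equally likely to challenge first. If the block is finalized, all validators share $T$ in proportion to their deposits, with $0/0=0$.

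Let $Y$ be the total deposit and $W$ the total deposit of verifiers. A subscript $-i$ omits validator $i$. Define
$$a_i=\Pr[W_{-i}=0],\quad g_i=\mathbb E\frac{V_i}{V_i+W_{-i}},\quad \hat g_i=\mathbb E\frac{V_i}{V_i+Y_{-i}},\quad \theta_i=1-\beta\,\mathbf 1[W_{-i}>0].$$
The expected utilities of verifying, and of free-riding with deposit $x$, are
$$U_i=(1-\beta)T\hat g_i+\beta\delta Sg_i-C,\qquad u_i(x)=T\,\mathbb E\frac{\theta_i\,x}{x+Y_{-i}}-\beta f_p(1-a_i)x .$$

Write $\Pi=T+\beta(\delta S-T)$ for the expected prize of the verifiers. Since $\hat g_i\le g_i$ and $a_i\le g_i$, every strategy profile satisfies
$$\Pi\hat g_i\le U_i+C\le\Pi g_i, \tag{1}$$
$$U_i+C-u_i(x)\ge\beta(\delta S-T)g_i+\beta f_p(1-a_i)x, \tag{2}$$
$$U_i+C-u_i(V_i)\le\beta\big(\delta S+f_p(1-a_i)V_i\big). \tag{3}$$
The bounty shares sum to one whenever somebody verifies, so
$$\sum_i\alpha_ig_i=1-\prod_iq_i. \tag{4}$$

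## 4 Equilibrium Analysis

Full proofs are in the Appendix.

### 4.1 Basic properties

**Lemma 1.** *In every equilibrium, $0<\beta<1$ and $\prod_iq_i=A$. In particular, $\sum_i\alpha_i\le\Lambda$. Validator $i$ has a unique optimal free-riding deposit $x_i$ unless $Y_{-i}=0$ almost surely. Moreover $u_i(x_i)\ge\max\{U_i,0\}$, and $u_i(x_i)=U_i$ if $i$ is active.*

In the exceptional case $Y_{-i}=0$ we have $a_i=1$, and $x_i$ may be random. Whenever we select a validator with the smallest deposit, we then take another validator, whose deposit is zero.

By Lemma 1, the system loss is $\mathcal L=\beta AZ$, so it suffices to study $\beta$. Let $\bar\beta$ be the supremum of $\beta$ over all equilibria, and write $s_i=x_i/(x_i+Y_{-i})$.

**Lemma 2.** *In every equilibrium:*

- *(a) $\beta f_p(1-a_i)x_i\le C$ and $\beta(\delta S-T)g_i\le C$ for every $i$;*
- *(b) $\sum_iq_i\,\beta f_p(1-a_i)x_i\le T$;*
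- *(c) if $x_i$ is deterministic and $x_i<V_i$, then $u_i(x_i)\le T\,\mathbb E s_i^2$;*
- *(d) at most one validator has $a_i>\sqrt A$.*

**Proposition 1.** *An equilibrium exists, and every equilibrium has $\beta\ge C/(\delta S+f_pV_2)$.*

For comparison, suppose that every deposit is compulsory and equal to $V$. The argument for (a) and (d) then gives $\beta\le C/(\kappa V)$, however small $T$ is. The next two theorems show how this guarantee fails when deposits are voluntary.

### 4.2 One dominant validator

**Theorem 1.** *Suppose that $T\le(1-2A)CV_1/V_2$ and $V_1\ge T(\delta S-T)/(Cf_p(1-A))$. Then there is an equilibrium with $\beta=C/(\delta S-T)$.*

*Proof (Sketch).* Validator 1 always deposits everything and is the only active validator. The others would receive too small a share to pay for verification, and they deposit nothing.

### 4.3 A crowd of validators

**Theorem 2.** *Suppose that $M\ge44$ and $T\le CM/12$. If $V_2$ exceeds a bound depending only on $Z,S,B,T,C,\delta,f_p$, then there is an equilibrium with $\beta\ge CM/(44\,\delta S)$.*

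*Proof (Sketch).* A validator who verifies less often faces more competition from the others when he does verify. This effect can offset small differences in wealth. A fixed-point argument uses it to make about $M/4$ validators indifferent, each verifying with probability above $1/2$.

### 4.4 Arbitrary wealths

The main step is to show that no equilibrium with frequent attacks has much more verified stake than the crowd can supply.

**Lemma 3.** *Every equilibrium with $\beta>2C/(\kappa V_2)$ satisfies $\mathbb EW\le11MV_1$.*

**Theorem 3.** *Let $H=\min\{14N,\ V_1/V_2+\Lambda+3\}$. If $T>CH$, then every equilibrium satisfies*
$$\beta\le\max\Big\{2,\ \frac{T}{T-CH}\Big\}\,\frac{C}{\kappa V_2}.$$

*Proof (Sketch).* If attacks are frequent, free-riding deposits are small, and Lemma 3 bounds the remaining stake. One of the two richest validators would then gain more than $C$ by verifying. He would verify with certainty, contradicting Lemma 1.

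**Theorem 4 (Main Theorem).** *Under Assumption 1, the following hold for every $n\ge2$ and every wealth profile.*

*(i) If $T\ge28CN$, then every equilibrium satisfies*
$$\frac{C}{\delta S+f_pV_2}\le\beta\le\frac{2C}{(1-\sqrt A)f_pV_2}.$$

*(ii) If $T\le CN/50$, $A\le1/16$ and $V_2\ge V_0$, then*
$$\frac{CM}{44\,\delta S}\le\bar\beta\le\frac{24\,CM}{\delta S}.$$
*Here $V_0$ depends only on $Z,S,B,T,C,\delta,f_p$.*

Scaling all wealths by a common factor leaves $M$ and $N$ unchanged. Such scaling therefore drives the loss to zero in case (i), while in case (ii) the worst loss stays bounded away from zero.

The constants are not optimized, and the theorem makes no claim between the two ranges of $T$. For a dominant validator, Theorems 1 and 3 narrow that gap to the interval from $(1-2A)CV_1/V_2$ to $C(V_1/V_2+\Lambda+3)$.

## 5 Equal Wealth

Now let $V_1=\dots=V_n=V$, as in the non-KYC scenario of [1]. Define
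$$\tau_n=\frac{n(1-A^{1/n})}{1-A},\qquad \tau_n^+=\Big(\frac n{n-1}\Big)^2\tau_n .$$

**Theorem 5.** *Suppose that $A\le1/16$, and fix all parameters except $V$.*

- *(i) For every $V$, $\ \bar\beta\ge(C\tau_n-T)/(\delta S-T)$.*
- *(ii) $\limsup_{V\to\infty}\bar\beta\le\max\{C\tau_n^+-T,0\}/(\delta S-T)$.*
- *(iii) If $T>C\tau_n^+$, then $\bar\beta=O(1/V)$.*

As $n\to\infty$, both $C\tau_n$ and $C\tau_n^+$ tend to
$$T^*=C\,\frac{Z+S}{Z-B}\,\ln\frac{Z+S}{B+S}.$$
Thus $T^*$ is the exact critical reward for many equal validators. Letting first $V$ and then $n$ tend to infinity, the worst system loss tends to
$$\frac{\max\{T^*-T,\,0\}}{\delta S-T}\cdot\frac{(S+B)Z}{S+Z}.$$

## 6 Suggestion

These suggestions apply within the model and under Assumption 1.

**Do not cut $T$ when deposits are voluntary.** Liu and Zeng recommend a smaller $T$ on the basis of their KYC formula. In the non-KYC game, lowering $T$ from the range of Theorem 4(i) to that of Theorem 4(ii) multiplies the worst loss by a factor that grows linearly with wealth.

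**Measure security by the second-largest wealth.** By Proposition 1, no increase in $V_1$ can push $\beta$ below $C/(\delta S+f_pV_2)$. A very large $V_1$ also raises the required reward.

**Budget for the shape of the wealth distribution.** Equal wealth requires a reward of order $C\min\{n,\Lambda\}$ when $A\le1/16$. Doubling the wealth of one validator makes $N\le4$, so a constant multiple of $C$ then suffices for all $n$ and $Z$.

Pareto wealths behave similarly. Suppose that the wealths are drawn independently from a Pareto law of index $\gamma$ and then made public. Given $V_m$, the larger wealths divided by $V_m$ are distributed as an ordered Pareto sample. Hence, for $t\ge1$ and $m\ge2$,
$$\Pr[V_1/V_2>t]=t^{-\gamma},\qquad \Pr[M\ge m]\le\big(1-(1-1/m)^\gamma\big)^{m-1}.$$
So $N$ is bounded in probability, uniformly in $n$ and $Z$.

## References

1. S. Liu, Y. Zeng. Games in public announcement: How to reduce system losses in optimistic blockchain mechanisms. arXiv:2407.21413 (2024).
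2. L. Luu, J. Teutsch, R. Kulkarni, P. Saxena. Demystifying incentives in the consensus computer. ACM CCS (2015).
3. J. Li. On the security of optimistic blockchain mechanisms. SSRN 4499357 (2023).
4. D. Landis. Incentive non-compatibility of optimistic rollups. arXiv:2312.01549 (2023).
5. A. Mamageishvili, E. W. Felten. Incentive schemes for rollup validators. arXiv:2308.02880 (2023).
6. P. Anchuri, B. Berger, M. Campanelli, A. Mamageishvili. One node, two roles: Simultaneous contests for validation and attention in rollups. arXiv:2610.12220 (2026).
7. M. Bahrani, M. Neuder, S. M. Weinberg. Adversarial procurement in blockchains. ACM CCS (2026). arXiv:2605.05559.
8. P. Sheng et al. Proof of Diligence: Cryptoeconomic security for rollups. AFT (2024). arXiv:2402.07241.
9. G. Tullock. Efficient rent seeking. In: *Toward a Theory of the Rent-Seeking Society* (1980).
10. Q. Fu, Q. Jiao, J. Lu. Contests with endogenous and stochastic entry. Working paper (2011).
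11. N. Arnosti, S. M. Weinberg. Bitcoin: A natural oligopoly. arXiv:1811.08572 (2018).

## Appendix

### The proof of Lemma 1

The aggregator's gain from attacking is $(Z+S)(\prod_iq_i-A)$. If $\beta=0$, then (3) shows that nobody verifies, so attacking is strictly better. Hence $\beta>0$ and $\prod_iq_i\ge A$. In particular, every $q_i$ is positive and $\sum_i\alpha_i\le\sum_i\ln(1/q_i)\le\Lambda$.

By Jensen's inequality and Assumption 1,
$$\textstyle\sum_i\alpha_i\le\Lambda\quad\Longrightarrow\quad(\delta S-T)g_1\ge\dfrac{\delta S-T}{1+\Lambda}>C. \tag{5}$$
If $\beta=1$, then (2) and (5) force $q_1=0$, a contradiction. So $\beta<1$ and $\prod_iq_i=A$.

Since $\theta_i\ge1-\beta>0$, the function $u_i$ is strictly concave unless $Y_{-i}=0$ almost surely. The remaining claims follow from $q_i>0$ and $u_i(0)=0$. ∎

### The proof of Lemma 2

Part (a) follows from (2) and $U_i\le u_i(x_i)$.

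For (b), $u_i(x_i)\ge0$ gives $\beta f_p(1-a_i)x_i\le T\,\mathbb Es_i$. The sum $\sum_iq_i\mathbb Es_i$ is the expected fraction of the total deposit held by free-riders, so it is at most one.

Part (c) is trivial if $x_i=0$. Otherwise the first-order condition gives $\beta f_p(1-a_i)x_i=T\,\mathbb E[\theta_is_i(1-s_i)]$. Therefore $u_i(x_i)=T\,\mathbb E[\theta_is_i^2]\le T\,\mathbb Es_i^2$.

For (d), note that $a_i=A/q_i$. Two validators with $q_i<\sqrt A$ would give $\prod_iq_i<A$. ∎

### Two auxiliary lemmas

**Lemma 4.** *Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\ge z>0$. Then $\mathbb E(1+X)^{-1}\le1/z$ and $\mathbb E(1+X)^{-2}\le2/z^2$.*

*Proof.* For $t\in(0,1]$ and $y\in[0,1]$, convexity gives $t^y\le1-y(1-t)$. Hence $\mathbb Et^X\le e^{-z(1-t)}$. Now take expectations in
$$\frac1{1+X}=\int_0^1t^X\,dt,\qquad \frac1{(1+X)^2}\le\frac2{(1+X)(2+X)}=2\int_0^1(1-t)t^X\,dt .\qquad∎$$

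The next lemma deals with the discontinuity of the reward at zero total deposit. Let $D=\prod_i[0,V_i]\setminus\{0\}$ be the set of nonzero vectors of free-riding deposits, and put $\Delta_i=U_i-u_i(x_i)$. The function $\Delta_i$ is continuous in $(\beta,q,x)$ for $x\in D$, because the total deposit is always at least $\sum_kx_k>0$.

**Lemma 5.** *Let $P\subset\mathbb R^d$ be nonempty, compact and convex. Let $p\mapsto(\beta,q)\in[0,1]\times(0,1]^n$ and $F:P\times D\to\mathbb R^d$ be continuous. Then there is $(p,x)\in P\times D$ such that each $x_i$ maximizes $u_i$, and $p$ maximizes $p'\mapsto\langle p',F(p,x)\rangle$ on $P$. If all $V_i$ are equal and all $q_i(p)$ are equal for each $p$, then all $x_i$ can be taken equal.*

*Proof.* Restrict deposits to $[\varepsilon,V_i]$. Each $u_i$ is then jointly continuous and concave in $i$'s own deposit. Kakutani's theorem gives a solution $(p^\varepsilon,x^\varepsilon)$ of the restricted problem. In the symmetric case, apply it with a common deposit. Pass to a limit $(p,x)$ as $\varepsilon\to0$, along a subsequence on which the same validator $i$ has the smallest deposit.

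Suppose that $x=0$. By compactness, $a_i\ge a$ on $P$ for some $a>0$. Let $i$ raise his deposit to $y=\min\{V_i,aT/(4f_p)\}$. On the event $W_{-i}=0$, his share rises from at most $1/2$ to $1-o(1)$. Elsewhere it does not fall. He gains at least $aT/2-f_py-o(1)>0$, a contradiction.

So $x\in D$. Continuity gives the condition on $p$, and it gives $u_k(x_k)\ge u_k(y)$ for every $k$ and every $y\in(0,V_k]$. Since $u_k(y)\ge-f_py$, letting $y\to0$ also gives $u_k(x_k)\ge0=u_k(0)$. ∎

At the point given by Lemma 5, inequalities (2), (3) and (5) imply
$$\beta=0\ \Rightarrow\ \Delta_i<0\text{ for all }i;\qquad \beta=1\text{ and }\textstyle\prod_iq_i=A\ \Rightarrow\ \Delta_1>0. \tag{6}$$

### The proof of Proposition 1

Apply Lemma 5 with $p=(\beta,q)\in[0,1]\times[A/2,1]^n$ and $F=(\prod_iq_i-A,-\Delta_1,\dots,-\Delta_n)$. The aggregator then plays a best response.

If some $q_i=A/2$, then $\beta=0$. By (6), $\Delta_i<0$, which forces $q_i=1$, a contradiction. So every $q_i$ exceeds $A/2$. Hence $\Delta_i\le0$, with equality when $q_i<1$, and the profile is an equilibrium.

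In any equilibrium, an active validator $i$ satisfies $C\le\beta(\delta S+f_p(1-a_i)V_i)$ by (3). Either some $i\ge2$ is active, or validator 1 is the only active one and $a_1=1$. Both cases give the stated bound. ∎

### The proof of Theorem 1

Take $\beta=C/(\delta S-T)$, $q_1=A$ and $x_1=V_1$. For $i\ge2$, take $q_i=1$ and $x_i=0$. The aggregator is indifferent. Also $\Pi=T+C$, so $U_1=T=\max_xu_1(x)$.

For $i\ge2$, the bound on $V_1$ gives
$$u_i(x)\le\big(T/V_1-\beta f_p(1-A)\big)x\le0 .$$
Put $\rho=V_i/(V_1+V_i)$. Then $\hat g_i=\rho$ and $g_i=\rho+A(1-\rho)$. Assumption 1 gives $\beta\delta S\le2C$, so
$$U_i=T\rho-(1-\rho)(C-A\beta\delta S)\le(1-\rho)\Big(T\frac{V_i}{V_1}-(1-2A)C\Big)\le0 .$$
No validator has a profitable deviation. ∎

### The proof of Theorem 2

Let $m=\lfloor M/4\rfloor\ge11$ and $\beta_0=CM/(44\delta S)$. Then $\Lambda>M-1\ge4m-1$, and $\beta_0<1$ by Assumption 1.

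Set $q_i=e^{-\ell_i}$ for $i\le m$ and $q_i=1$ for $i>m$. Apply Lemma 5 on
$$P=\Big\{(\beta,\ell):\ \beta_0\le\beta\le1,\ \ \ell_i\ge\ln2,\ \ \sum_{i\le m}\ell_i=\Lambda\Big\},$$
with $F=-\Delta_1$ in the coordinate $\beta$ and $F=-\Delta_i$ in the coordinate $\ell_i$. At the resulting point, every $i\le m$ with $q_i<1/2$ minimizes $\Delta_i$ over $\{1,\dots,m\}$.

Let $h$ have the smallest $q_h$. Then $q_h\le e^{-\Lambda/m}\le e^{-43/11}<0.03$. We claim that
$$\Delta_i<\Delta_h\quad\text{for every validator $i$ with }q_i\ge1/2. \tag{7}$$

*Step 1: bounty shares.* In this step, measure wealth in units of $V_1$. Put $d=1/(4m)$, so that $V_h\ge V_M\ge1-d$. Let $R\le m-1$ be the total deposit of verifiers other than $h$ and $i$. Define
$$e_1=\mathbb E\frac1{1+R},\qquad e_2=\mathbb E\frac1{2+R},\qquad \eta=e_1-e_2=\mathbb E\frac1{(1+R)(2+R)} .$$
Then $e_1\le(m+1)\eta$ and $\eta\ge1/(m(m+1))$. Conditioning on the action of $i$, and then on that of $h$, gives
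$$g_h\ge(1-d)(q_ie_1+\alpha_ie_2)\ge e_2+\eta/2-de_1,$$
$$g_i\le q_he_1+\alpha_h\,\mathbb E\frac1{2-d+R}\le e_2+(q_h+d)\eta .$$
Since $(m+2)d\le13/44$, we obtain
$$g_h-g_i\ge\Big(\frac12-q_h-(m+2)d\Big)\eta\ge\frac1{6m(m+1)} .$$

*Step 2: free-riding deposits.* Every validator $k$ has $a_k\le2^{1-m}$, and $\beta\ge C/(\delta S)$. Put $\bar x=2T\delta S/(Cf_p)$. The proof of Lemma 2(b) uses only $u_k(x_k)\ge0$, so it applies here. It gives $x_h\le\bar x$ and $\sum_kq_kx_k\le\bar x$.

It follows that $\hat g_h\ge g_h-\bar x/V_m$. Since $W_{-h}$ is either zero or at least $V_m$, we also have $u_h(x_h)\le T(2^{1-m}+\bar x/V_m)$. By (1), $T\le\Pi$ and $u_i(x_i)\ge0$,
$$\Delta_h-\Delta_i\ge\Pi\Big(\frac1{6m(m+1)}-2^{1-m}-\frac{2\bar x}{V_m}\Big).$$
For $m\ge11$ we have $2^{m-1}>6m(m+1)$. Moreover $m\le\Lambda$ and $V_m\ge V_2/2$. The right side is therefore positive once $V_2$ exceeds a bound depending only on $\bar x$ and $\Lambda$. This proves (7).

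*Step 3: indifference.* Since $h$ minimizes $\Delta_i$ over $i\le m$, claim (7) shows that $q_i<1/2$ for all $i\le m$. Thus $\Delta_1=\dots=\Delta_m=:\Delta$, and $\Delta_i<\Delta$ for $i>m$.

If $\Delta<0$, then $\beta=1$, contradicting (6). If $\Delta>0$, then $\beta=\beta_0$, and (1) gives $\Pi g_i>C$ for all $i\le m$. By (4),
$$\Pi>C\sum_i\alpha_i\ge\frac{Cm}2\ge\frac{CM}9 .$$
But $\Pi\le T+\beta_0\delta S\le CM(\frac1{12}+\frac1{44})<CM/9$, a contradiction.

Hence $\Delta=0$ and all validators play best responses. The aggregator is indifferent because $\prod_iq_i=A$. ∎

### The proof of Lemma 3

Suppose that $\mu=\mathbb EW/V_1>11M$. Since $\mu\le\sum_i\alpha_i\le\min\{n,\Lambda\}$, more than $M$ validators are active, and $M+1\le\min\{n,\lceil\Lambda\rceil\}$.

Put $z=\mu-1>10$. Then $a_1\le e^{-z}<1/2$. Lemma 2(a) and the hypothesis on $\beta$ give $x_1<2C/(\beta f_p)<V_1$.

From now on, measure wealth in units of $V_1$. Let $z'=\mathbb EY-1\ge z$. For every $i$,
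$$\mathbb EW_{-i}\in[z,z+1],\qquad\mathbb EY_{-i}\in[z',z'+1].$$
Define $G=(1-\beta)T/z'+\beta\delta S/z$.

*The richest validator.* Jensen's inequality gives $\hat g_1\ge1/(z'+2)$ and $g_1\ge1/(z+2)$. Since $s_1\le1/(1+Y_{-1})$, Lemmas 2(c) and 4 give $u_1(x_1)\le2T/z'^2$. Using $U_1\le u_1(x_1)$ and $T\le\delta S$, we get
$$C\ge(1-\beta)T\Big(\frac1{z'+2}-\frac2{z'^2}\Big)+\beta\delta S\Big(\frac1{z+2}-\frac2{z^2}\Big)\ge\Big(1-\frac4z\Big)G. \tag{8}$$

*An active validator.* Let $i$ be active, with wealth $w\le1$. For $y\ge0$,
$$\frac w{w+y}=\frac w{1+y}+\frac{w(1-w)}{(w+y)(1+y)}\le\frac w{1+y}+\frac{1-w}{(1+y)^2}.$$
Apply this and Lemma 4 to $Y_{-i}$ and to $W_{-i}$. Since $U_i\ge0$,
$$C\le\Big(w+\frac2z(1-w)\Big)G\le\Big(1-\frac45(1-w)\Big)G. \tag{9}$$

Comparing (8) and (9) gives $1-w\le5/z\le1/(M+1)$, because $z>11M-1\ge5M+5$. More than $M$ validators are active, so $V_{M+1}\ge(1-\frac1{M+1})V_1$. This contradicts the maximality of $M$. ∎

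### The proof of Theorem 3

We may assume that $\beta>2C/(\kappa V_2)$. Call validator $i$ *exposed* if $a_i\le\sqrt A$. By Lemma 2, all validators but at most one are exposed, and
$$x_i\le\frac C{\kappa\beta}<\frac{V_2}2\ \text{ for exposed }i,\qquad\sum_{i\text{ exposed}}q_ix_i\le\frac T{\kappa\beta}. \tag{10}$$

Let $j\in\{1,2\}$ have the smaller free-riding deposit. By (10), $x_j<V_j/2$. The other of these two validators always deposits at least $x_j$, so $Y_{-j}\ge x_j$.

For $0<x\le V/2$ and $y\ge x$,
$$x^2(V+y)(2V+y)\le V^2\big(x+\tfrac y2\big)\big(2x+\tfrac y2\big)\le V^2(x+y)^2 .$$
Rearranging gives
$$\frac V{V+y}-\Big(\frac x{x+y}\Big)^2\ge\frac V{2V+y},$$
which also holds for $x=0$. By (1), Lemma 2(c) and Jensen's inequality,
$$C\ge T\hat g_j-T\,\mathbb Es_j^2\ge T\,\mathbb E\frac{V_j}{2V_j+Y_{-j}}\ge\frac{TV_2}{2V_2+\mathbb EY}. \tag{11}$$

We bound $\mathbb EY$ in two ways. Lemma 3 and (10) give
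$$\mathbb EY\le11MV_1+V_1+T/(\kappa\beta).$$
Alternatively, validator 1 contributes at most $V_1$, and the other verifiers contribute at most $\Lambda V_2$ in expectation. An unexposed free-rider other than validator 1 contributes at most $V_2$. Hence
$$\mathbb EY\le V_1+(\Lambda+1)V_2+T/(\kappa\beta).$$

Substituting both bounds in (11) yields $T/C\le H+T/(\kappa\beta V_2)$. Solving for $\beta$ proves the theorem. ∎

### The proof of Theorem 4

Part (i) follows from Proposition 1 and Theorem 3, since $T\ge2CH$.

For the lower bound in (ii), suppose first that $M\le43$. Then
$$T\le\tfrac{43}{50}\,CV_1/V_2\le(1-2A)\,CV_1/V_2 .$$
For $V_0$ large enough, Theorem 1 gives an equilibrium with $\beta\ge C/(\delta S)\ge CM/(44\delta S)$. If instead $M\ge44$, then $V_1/V_2\le44/43$. So $T\le CM/12$, and Theorem 2 applies.

For the upper bound, take $V_0\ge\delta S/(12\kappa)$. An equilibrium with $\beta\le2C/(\kappa V_2)$ then satisfies the bound. In any other equilibrium, Lemma 3 and Jensen's inequality give $g_1\ge1/(12M)$. Lemma 2(a) then gives
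$$\beta\le\frac{12CM}{\delta S-T}\le\frac{24CM}{\delta S}.\qquad∎$$

### The proof of Theorem 5

For (i), apply the symmetric version of Lemma 5 with $p=\beta\in[0,1]$, $q_i=A^{1/n}$ and $F=-\Delta_1$. By (6), $\Delta_1=0$, so the profile is an equilibrium. Equation (4) gives $g_1=1/\tau_n$. Therefore $0\le U_1\le\Pi/\tau_n-C$, which rearranges to (i).

For (ii) and (iii), we show that every sequence of equilibria with $\beta V\to\infty$ satisfies
$$\limsup\Pi\le C\tau_n^+. \tag{12}$$
Since $\Pi=T+\beta(\delta S-T)\ge T$, this implies both claims.

Pass to a subsequence on which $\Pi$ tends to its upper limit, all $q_i$ converge, and the same validator $j$ has the smallest free-riding deposit. By Lemma 2(a), $x_i/V\to0$ whenever $\lim a_i<1$. By Lemma 2(d), it follows that eventually $x_j<V$.

Since $Y_{-j}\ge(n-1)x_j$, we have $s_j\le1/n$, and hence $\mathbb Es_j^2\le\hat g_j/n$. Inequality (1) and Lemma 2(c) give
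$$C\ge(1-1/n)\,\Pi\hat g_j .$$
It remains to prove that $\liminf\hat g_j\ge(1-1/n)/\tau_n$.

*Case 1: $\lim a_i<1$ for all $i$.* Then $g_j-\hat g_j\to0$. For $t\in[0,1]$, the function $\ell\mapsto\ln(1-t+te^{-\ell})$ is convex and nonincreasing. Also $\sum_{k\ne j}\ln(1/q_k)\le\Lambda$. With $b=1-A^{1/(n-1)}$, Jensen's inequality gives
$$g_j=\int_0^1\prod_{k\ne j}(1-\alpha_kt)\,dt\ge\int_0^1(1-bt)^{n-1}dt\ge\frac{1-A}{nb}\ge\frac{1-1/n}{\tau_n}.$$
The last step uses the fact that $k(1-A^{1/k})$ increases with $k$.

*Case 2: $\lim a_h=1$ for some $h$.* Every $k\ne h$ then has $\alpha_k\to0$ and $a_k\to A$, so $x_k/V\to0$. Hence $\mathbb EY\le(1+o(1))V$ and $\liminf\hat g_j\ge1/2$.

From $1-e^{-y}\ge y/(1+y)$ we get $1/\tau_n\le1/\Lambda+1/n$. Since $\Lambda\ge\ln16$,
$$\frac{1-1/n}{\tau_n}\le\Big(1-\frac1n\Big)\Big(\frac1\Lambda+\frac1n\Big)\le\frac{(1+1/\Lambda)^2}4<\frac12 .$$

Both cases give the required bound on $\hat g_j$, which proves (12). ∎
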